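# Packets as Matchings: A Short Proof of the Zhang–Caire–Ji Subpacketization Bound for D2D Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider device-to-device (D2D) coded caching with $K$ users, $N$ files, caches of $M$ files, and integer $t=KM/N$. Zhang, Caire, and Ji showed that if $K$ and $K-t=2r$ are even and $2r\le K/2$, then the rate $N/M-1$ is achievable with at most $1\cdot3\cdots(2r-1)\binom Kt$ packets per file. For fixed $r$, this is smaller than the classical $t\binom Kt$ by a factor of order $K$. Their proof classifies subfiles and multicast groups into types and reconciles the resulting splitting factors by a vector least common multiple.

This paper gives a direct proof that needs none of these objects. The bound is the number of $r$-edge matchings on the users, and we label packets by those matchings that form no cycle with a fixed pairing of the users. A single XOR formula then describes the whole delivery. The proof gives the number of packets in closed form and covers all even $K$ and $t$ with $0<t<K$. The two constant-factor theorems of the same authors are also given short proofs.

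**Index Terms.** Coded caching, device-to-device, subpacketization, matching, finite-length.

## I. Introduction

### A. Background: D2D Coded Caching

Coded caching was introduced by Maddah-Ali and Niesen [1] for a server broadcasting to users with caches. In the D2D version of Ji, Caire, and Molisch (JCM) [2], the server is absent during delivery and every message is formed from some user's cache. For integer $t=KM/N$, the JCM scheme has rate and subpacketization (number of packets per file)

$$R_{\rm JCM}=\frac NM-1=\frac{K-t}{t},\qquad F_{\rm JCM}=t\binom Kt .$$

For $N\ge K$, no scheme with uncoded placement and one-shot delivery has a smaller worst-case rate [3]. We are concerned with reaching this rate using fewer packets.

### B. Finite-Length D2D Coded Caching

*1) Array constructions:* Wang et al. [5] adapted placement delivery arrays [4] to D2D networks. At rate $R_{\rm JCM}$, they found the smallest arrays for $t=K-2$, and for $t=2$ with $K$ even. Their arrays for $t=K-2$ are recursive. Rashid Ummer and Rajan [6] obtained the same parameters directly from block designs.

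*2) Packet types:* The closest work is the packet type (PT) framework of Zhang, Caire, and Ji [8], which develops an earlier paper of Zhang and Ji [7]. Its principal result, [8, Theorem 1], is the order-wise reduction stated in the abstract. Two further theorems give constant-factor reductions. The sequel [9] treats odd $K$ and even $t$ using packets of unequal sizes. To our knowledge, the order-wise reduction for general $r$ has been proved only by the PT method.

### C. Main Idea of this Paper

In [8], transmitters are chosen separately for each type of multicast group. Each choice dictates how finely certain subfiles must be split, and different choices dictate different numbers. The work lies in making these numbers agree. The product $1\cdot3\cdots(2r-1)$ emerges as the largest entry of the reconciled vector.

That product also counts the perfect matchings on $2r$ points, which suggests giving each packet a matching as its name. Pair up the users once and for all, and add the edges of a matching without closing a cycle. The result is a union of paths. If $w$ is an end of a path, it can be joined to every other end except one, namely the far end of its own path. We make that exceptional user the transmitter and all the remaining ends other than $w$ the receivers. Splitting factors never enter, so there is nothing to reconcile.

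Two ingredients are borrowed. Pairing the users comes from [7], [8], and for $r=1$ our labels are the blocks of the group divisible design used in [6]. The fact that exactly one end closes a loop is folklore, familiar from the spaghetti-loop puzzle [10]. The contribution here is its use as a packet labeling and delivery rule.

### D. Summary of Contributions

- We give a short, self-contained proof of [8, Theorem 1]. Table I shows what replaces each step of the original.
- For even $K$ and $t$, the proof yields the exact subpacketization and does not need the hypothesis $K-t\le K/2$. It shows that the ratio to $F_{\rm JCM}$ vanishes for $K-t\le 2\ln K/\ln\ln K$, whereas [8] states this for $K-t=O(\log\log K)$.
- For completeness, we also prove [8, Theorems 2 and 3]. Those two schemes are taken from [8], and only their verification is shortened.

In the range treated in [8], the matching scheme has the same number of packets as the PT design (Section IV-D). The gain is in the proof.

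**Table I. The two proofs of the order-wise reduction.**

| Task | In [8] | Here |
|---|---|---|
| File splitting | Types, splitting table, type exclusion, vector LCM | One packet per acyclic matching |
| Choice of transmitters | One choice per multicast group type | The far end of a path |
| Delivery | Concatenated packets and counters | Equation (3) |
| Bound on $F$ | Monotonicity of the global splitting factors | Every label is a matching |

### E. Paper Organization

Section II fixes the model, and Section III states the results. Section IV proves Theorem 1, and Section V proves Theorems 2 and 3. Section VI concludes.

### F. Notation Convention

We write $[K]=\{1,\dots,K\}$ and $\bar t=K-t$, and $\oplus$ is bitwise XOR. The edge $\{w,k\}$ is written $wk$. Adding or removing one element of a set is written with $+$ or $-$. A *matching* is a set of disjoint edges on $[K]$, and an *$i$-matching* has $i$ edges.

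## II. Problem Statement

### A. System Model

There are $N$ files $W_1,\dots,W_N$ of $L$ bits each, and $K$ users with caches of $ML$ bits. We assume that $t=KM/N$ is an integer with $1\le t\le K-1$. (If $t=K$, one packet per file suffices and nothing is sent.)

Each file is cut into $F$ equal packets, where $F$ divides $L$. The packets are indexed by a set of $F$ *labels*. A user *stores* a label if it caches the packet with that label from every file. After placement, user $k$ requests $W_{d_k}$. The users then broadcast XORs of cached packets until all requests are met. The rate is the total number of broadcast bits divided by $L$.

### B. A Criterion for the JCM Rate

The following standard count is the only general fact we need (compare [5, Theorem 3]).

**Lemma 1.** *Suppose that:*

- *(C1) every label is stored by exactly $t$ users, and all users store equally many labels;*
- *(C2) for any demands, every message is an XOR of $t$ packets from which $t$ users each decode one missing packet, and every pair (user, label it does not store) is served by exactly one message.*

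*Then each cache holds $ML$ bits and the rate is $N/M-1$.*

*Proof.* Each user stores $tF/K$ labels, which occupy $NLt/K=ML$ bits. There are $(K-t)F$ pairs to serve, so there are $(K-t)F/t$ messages of $L/F$ bits each. ∎

For example, the JCM scheme has labels $(\mathcal T,j)$ with $|\mathcal T|=t$ and $j\in\mathcal T$, stored by the users in $\mathcal T$. For each $(t+1)$-set $\mathcal S$, each $j\in\mathcal S$ sends $\bigoplus_{k\in\mathcal S-j}W_{d_k,(\mathcal S-k,\,j)}$. Both conditions hold.

**Remark 1.** Partition the users into groups of equal size. The permutations preserving this partition can take any user to any other. Hence, if the placement is invariant under them, all users store equally many labels.

## III. Main Results

**Theorem 1 (Order-Wise Reduction).** *Let $K$ and $\bar t=2r$ be even, with $2\le\bar t\le K-2$. The rate $N/M-1$ is achievable with subpacketization*

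$$F_1=\prod_{i=1}^{r}\frac{(K-2i+2)(K-2i)}{2i}\ \le\ \binom Kt\prod_{i=1}^{r}(2i-1).\tag{1}$$

*Hence it is achievable with $F=\min\{F_1,F_{\rm JCM}\}$, which satisfies*

$$\frac{F}{F_{\rm JCM}}\le\min\Big\{\frac1t\prod_{i=1}^{\bar t/2}(2i-1),\ 1\Big\}.\tag{2}$$

*This ratio tends to zero as $K\to\infty$, provided that $\bar t\le 2\ln K/\ln\ln K$.*

Theorem 1 contains [8, Theorem 1], which asserts (2) for $\bar t\le K/2$ and a vanishing ratio for $\bar t=O(\log\log K)$. Dividing the product in (1) by $F_{\rm JCM}$ gives the exact ratio

$$\frac{F_1}{F_{\rm JCM}}=\frac1t\prod_{i=1}^r\frac{(2i-1)(K-2i)}{K-2i+1},$$

which is $\Theta(1/K)$ for fixed $r$.

**Theorem 2 (Reduction by Half; [8, Theorem 2]).** *If $K$ and $t$ are even, the rate $N/M-1$ is achievable with subpacketization $F_2\le F_{\rm JCM}/2$.*

Theorems 1 and 2 have the same hypotheses, so the constant $1$ in (2) can be lowered to $1/2$ by using $F_2$ in place of $F_{\rm JCM}$.

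**Theorem 3 (Constant-Factor Reduction; [8, Theorem 3]).** *Let $K=mq$ with $m\ge2$ and $q\ge t\ge2$. The rate $N/M-1$ is achievable with subpacketization $F_3$, where*

$$\frac{F_3}{F_{\rm JCM}}=1-\frac{m\prod_{i=0}^{t-1}(q-i)}{\prod_{i=0}^{t-1}(K-i)}<1 .$$

*For fixed $m$ and $t$, this ratio tends to $1-m^{1-t}$ as $q\to\infty$.*

The statement in [8] assumes $m,q\ge t+1$ and prints $(q-i)!$ in the numerator. The factorial is a misprint, since the packet count derived there is $t\binom Kt-mt\binom qt$, the same as ours.

## IV. Matching Design for Theorem 1

### A. General Design

Fix a perfect matching $P$ on the users. Call a matching $E$ *acyclic* if the multigraph formed by the edges of $P$ and $E$ has no cycle. An edge belonging to both counts as a cycle of length two. Let $\mathcal A_i$ be the set of acyclic $i$-matchings. Call a user *free* in $E$ if no edge of $E$ contains it.

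Suppose $E$ is acyclic. In the multigraph, free users have degree one and all other users have degree two. The multigraph is therefore a disjoint union of paths whose ends are exactly the free users. For a free user $w$, let $\pi_E(w)\ne w$ be the other end of its path. A new edge closes a cycle exactly when it joins two vertices of the same path. So, for distinct free users $w$ and $k$,

$$E+wk\ \text{ is acyclic}\iff k\ne\pi_E(w).\tag{$*$}$$

**Cache placement.** The labels are the matchings $E\in\mathcal A_r$. A user stores $E$ if and only if it is free in $E$.

Each label is stored by $K-2r=t$ users. The placement is invariant under the permutations preserving $P$, so (C1) holds by Remark 1.

**Delivery.** For every $D\in\mathcal A_{r-1}$ and every user $w$ free in $D$, user $\pi_D(w)$ broadcasts

$$Y_{D,w}=\bigoplus_{\substack{k\text{ free in }D\\ k\ne w,\ \pi_D(w)}}W_{d_k,\;D+wk}.\tag{3}$$

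By $(*)$, each $D+wk$ in this sum is a label. Since $D$ has $t+2$ free users, the sum has $t$ terms.

The label $D+wk$ is stored by all free users of $D$ except $w$ and $k$. Thus the sender has every term, and each receiver $k$ has every term except its own, which it decodes.

Now suppose user $k$ does not store the label $E$. Then $E$ has exactly one edge $wk$ containing $k$. The matching $D=E-wk$ is acyclic, and $(*)$ gives $k\ne\pi_D(w)$. So $Y_{D,w}$ serves the pair $(k,E)$. No other message does, because $E$ and $k$ determine $w$ and $D$.

This proves (C2), and Lemma 1 gives the rate $N/M-1$.

### B. Subpacketization Analysis

*1) Finite $K$:* An $r$-matching is specified by choosing $2r$ users and pairing them. Every label is an $r$-matching, so

$$|\mathcal A_r|\le\binom K{2r}\prod_{i=1}^r(2i-1)=\binom Kt\prod_{i=1}^r(2i-1).$$

For the exact count, note that a member of $\mathcal A_{i-1}$ has $K-2i+2$ free users. By $(*)$, it can be extended to a member of $\mathcal A_i$ in $(K-2i+2)(K-2i)/2$ ways. Each member of $\mathcal A_i$ arises $i$ times, once for each of its edges. Starting from $|\mathcal A_0|=1$, we get $|\mathcal A_r|=F_1$, which is positive because $K>2r$. This proves (1). Using the better of this scheme and the JCM scheme gives (2).

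*2) Asymptotic regime:* Put $\rho=\ln K/\ln\ln K$ and suppose $r\le\rho$. The numbers $1,3,\dots,2r-1$ have mean $r$, so the AM–GM inequality gives

$$\prod_{i=1}^r(2i-1)\le r^r\le\rho^\rho=\frac{K}{(\ln\ln K)^{\rho}}=o(K).$$

Since $t=K-2r\sim K$, the right side of (2) tends to zero. Theorem 1 is proved. ∎

### C. Concise Example

Let $K=8$, $t=4$, $r=2$, and $P=\{12,34,56,78\}$. Then $|\mathcal A_1|=24$ and $F_1=144$, while $F_{\rm JCM}=280$.

For $D=\{23\}$, the paths are 1–2–3–4, 5–6, and 7–8. Taking $w=1$, user 4 sends

$$W_{d_5,\{23,15\}}\oplus W_{d_6,\{23,16\}}\oplus W_{d_7,\{23,17\}}\oplus W_{d_8,\{23,18\}}.$$

Taking $w=5$, user 6 sends

$$W_{d_1,\{23,15\}}\oplus W_{d_4,\{23,45\}}\oplus W_{d_7,\{23,57\}}\oplus W_{d_8,\{23,58\}}.$$

In total there are $24\cdot6=144$ messages, so the rate is $1=N/M-1$.

### D. Discussion: Connection to the PT Design

This subsection is not needed for the proof. It shows what the splitting factors of [8] count.

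Let $\mathcal U$ be a set of $2r$ users that meets $2j$ pairs of $P$ in one user and contains $r-j$ pairs entirely. The PT design in [8, Section V] splits the subfile cached by $[K]\setminus\mathcal U$ into

$$\prod_{\ell=1}^{j}(2\ell-1)\prod_{\ell=j}^{r-1}2\ell\tag{4}$$

packets. This is exactly the number of acyclic matchings whose vertex set is $\mathcal U$.

Indeed, if $j=0$, every such matching closes a cycle, and (4) is zero. If $j\ge1$, first match the $2j$ users whose partners lie outside $\mathcal U$. No cycle can arise, and this gives the first product. Then insert the entire pairs $ab$ in a fixed order, each time replacing an edge $xy$ by $xa,by$ or by $xb,ay$. When $\ell$ edges are present, there are $2\ell$ choices. Each insertion is uniquely undone by cutting $a$ and $b$ out of their path. This gives the second product.

The transmitters agree too. The multicast group of $Y_{D,w}$ consists of the free users of $D$ other than $w$. The sender's partner in $P$ is either $w$ or a user covered by $D$, so it lies outside that group. This is the selection rule of [8]. The matching scheme thus realizes the PT design without computing (4).

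## V. Designs for Theorems 2 and 3

### A. A Common Delivery Rule

The next lemma is the local splitting rule of [8], stated without types.

**Lemma 2.** *Assign an integer $a(\mathcal T)\ge0$ to each $t$-set of users. Assume that $a$ is not identically zero and is invariant under the permutations preserving some partition into equal groups. Suppose each $(t+1)$-set $\mathcal S$ has a list $X(\mathcal S)$ of its members, with repetitions allowed, such that*

$$a(\mathcal S-k)=\text{the number of entries of }X(\mathcal S)\text{ different from }k,\qquad k\in\mathcal S.\tag{5}$$

*Then the rate $N/M-1$ is achievable with $F=\sum_{\mathcal T}a(\mathcal T)$.*

*Proof.* For each $\mathcal T$, create $a(\mathcal T)$ labels stored exactly by the users in $\mathcal T$. Remark 1 gives (C1).

For each $\mathcal S$ and $k\in\mathcal S$, use (5) to assign the labels of $\mathcal S-k$ bijectively to the entries of $X(\mathcal S)$ different from $k$. For each entry, the user $j$ that it names sends the XOR, over $k\in\mathcal S-j$, of the packet of $W_{d_k}$ whose label is assigned to that entry.

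The term intended for $k$ is stored by every other member of $\mathcal S$, so the message can be formed and decoded. A label of $\mathcal T$ missed by user $k$ is served only in $\mathcal S=\mathcal T+k$, and there exactly once. Hence (C2) holds. ∎

### B. Proof of Theorem 2

Split the users into halves $\mathcal Q_1$ and $\mathcal Q_2$, and put

$$a(\mathcal T)=\min\{|\mathcal T\cap\mathcal Q_1|,\ |\mathcal T\cap\mathcal Q_2|\}.$$

This is at most $t/2$, and it is positive when $\mathcal T$ meets both halves.

Since $t+1$ is odd, one of $\mathcal S\cap\mathcal Q_1$ and $\mathcal S\cap\mathcal Q_2$ is strictly smaller than the other. Let $X(\mathcal S)$ list its members once each. After one user is removed from $\mathcal S$, that side is still no larger than the other, so (5) holds. Lemma 2 gives $F_2\le\frac t2\binom Kt$. ∎

### C. Proof of Theorem 3

Split the users into $m$ groups of size $q$, and call a set *pure* if it lies in one group. Put $a(\mathcal T)=0$ for pure $\mathcal T$, and $a(\mathcal T)=t$ otherwise. Since $m\ge2$ and $q\ge t\ge2$, both kinds of $t$-set exist.

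Any two $t$-subsets of a $(t+1)$-set $\mathcal S$ share a user. If both are pure, then $\mathcal S$ is pure. This leaves three cases:

- If no $t$-subset of $\mathcal S$ is pure, let $X(\mathcal S)$ list each member of $\mathcal S$ once.
- If $\mathcal S-j$ is the only pure $t$-subset, let $X(\mathcal S)$ consist of $t$ copies of $j$.
- If $\mathcal S$ is pure, let $X(\mathcal S)$ be empty.

In each case (5) holds, so $F_3=t\binom Kt-mt\binom qt$. Dividing by $t\binom Kt$ gives the stated ratio. The limit follows from $(q-i)/(mq-i)\to1/m$. ∎

## VI. Concluding Remarks

For even $K$ and $t$, the order-wise reduction of [8] rests on one fact: an end of a path can be joined to all other ends but one without closing a cycle. The exceptional end transmits, the others receive, and the bound on subpacketization is a count of matchings.

The argument uses both parity assumptions, and we do not claim that $F_1$ is minimal. It would be interesting to find an equally direct labeling for odd $K$ or odd $t$.
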